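# The mean squared error of MSE-optimized measure-transformed MUSIC: a √2 threshold for a single source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized measure-transformed MUSIC algorithm of Halay and Todros selects its data-weighting function by minimizing an estimate of the asymptotic error, computed from the same snapshots. We ask what the mean squared error (MSE) of the resulting estimator is. We consider a uniform linear array, i.i.d. symmetrically distributed snapshots, and a finite set of subspace-preserving candidates with a robust member and a unique best member. When the infinite-variance candidates have non-degenerate power-law tails, the estimator has the limit distribution of the best candidate. Its MSE can nevertheless be much larger. For one source, at least four sensors and weights $\|x\|^{-\omega}$, it attains the best candidate's MSE if and only if a tail index $\alpha$, determined by the worst candidate, exceeds $\sqrt2$. Otherwise the excess MSE from $N$ snapshots is $N^{-\alpha/2-(1-1/\alpha)_+}$, up to logarithmic factors. This holds for the uncentered implementation and, when every candidate defines a measure transform, for the centered one. Finally, a simple penalty yields the best candidate's MSE for any number of sources, with the power-law assumption replaced by a non-degeneracy condition on outlier directions.

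*Keywords:* Array processing; DOA estimation; Probability measure transform; Heavy tails; Post-selection risk

## 1. Introduction

The MUSIC algorithm [1] estimates directions of arrival (DOAs) from the eigenvectors of the sample covariance matrix. Its asymptotic accuracy is known for Gaussian data [2] and for non-Gaussian noise with finite fourth moments [3]. In impulsive noise the sample covariance is replaced by a robust matrix, such as the sign covariance [4]. Measure-transformed MUSIC (MT-MUSIC), due to Todros and Hero [5], reweights the snapshots by a user-chosen MT-function.

Halay and Todros [6] derived the limit distribution of MT-MUSIC for a fixed MT-function under a moment condition. They gave a consistent estimate of the limiting covariance and proposed to select the MT-function with the smallest estimated error. Their theorems do not concern the selected estimator. Moreover, the moment condition depends on the unknown distribution of the data, so some candidates may violate it. One would hope that the selection discards such candidates at no cost.

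Selection by estimated variance goes back at least to Jaeckel [7]. It is also used in measure-transformed quasi-likelihood estimation [8], weighted least squares [9] and robust regression [10], where it is justified through limits in probability or in distribution. Such limits need not control the risk. An oracle limit law is compatible with poor worst-case risk [11], rare gross errors govern the threshold region of DOA estimators [12], and one rare observation can dominate an expected loss [13,14]. It is also known that empirical variance estimates are misleading in the presence of leverage points [15] or very uneven weights [16]. We are not aware of an earlier determination of the MSE after this kind of selection when some candidates have infinite variance.

This paper gives three results, under the conditions stated in Sections 2 and 3. First, under power-law tails the selection is consistent. Second, for a single source and the power weights of [6], we determine the exponent of the excess MSE at a fixed data distribution. The boundary between success and failure is at tail index $\sqrt2$, strictly between the boundaries for a finite mean and a finite variance. For example, in $t$-distributed noise, choosing between standard MUSIC and sign-weighted MUSIC attains the better MSE exactly when there are more than $2\sqrt2$ degrees of freedom. Third, adding the largest-weight diagnostic of Chatterjee and Diaconis [16] to the criterion gives the best candidate's MSE, for any number of sources.

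Section 2 reviews the algorithm. Section 3 states the results, and Section 4 applies them to $t$-distributed and $K$-distributed noise. Section 5 concludes. All proofs are in the Appendix.

## 2. Optimized MT-MUSIC: review

### 2.1. Array model

A uniform linear array of $p$ sensors receives $q<p$ signals:

$$x_n=As_n+w_n,\qquad n=1,\dots,N. \tag{1}$$

Here $A=[a(\theta_1),\dots,a(\theta_q)]$ and $a(\vartheta)=[1,e^{-i\pi\sin\vartheta},\dots,e^{-i\pi(p-1)\sin\vartheta}]^T$. The true DOAs satisfy $-\pi/2<\theta_1<\dots<\theta_q<\pi/2$. The search is over $[-\pi/2,\pi/2]$ with the endpoints identified. The snapshots are i.i.d. copies of a vector $x$ with an even density. Everything except $N$ is fixed.

### 2.2. The MT-MUSIC algorithm

An MT-function is taken here to be an even measurable function $u:\mathbb C^p\setminus\{0\}\to(0,\infty)$. It defines a transform of the probability measure when $\mathrm Eu(x)<\infty$, although the algorithm can be run regardless. The *weighted energy* and the *direction* of a snapshot are

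$$W=u(x)\|x\|^2,\qquad v=x/\|x\|.$$

With $m=\sum_nu(x_n)x_n$ and $U=\sum_nu(x_n)$, put

$$S=\sum_{n=1}^NW_nv_nv_n^H-\chi\,\frac{mm^H}{U},\qquad \chi\in\{0,1\}. \tag{2}$$

The matrix $S/U$ is the empirical MT-covariance for $\chi=1$ (the *centered* implementation) and the empirical MT-autocorrelation for $\chi=0$ (the *uncentered* one). Both appear in [6].

The estimate $\hat\theta_u$ lists, in increasing order, the $q$ deepest local minima of $\|\hat G^Ha(\vartheta)\|^2$. The columns of $\hat G$ are orthonormal eigenvectors for the $p-q$ smallest eigenvalues of $S$.

### 2.3. MSE based selection

Let $\hat A$ be the steering matrix at $\hat\theta_u$, let $P^\perp$ project onto the null space of $\hat A^H$, and let $\hat\gamma=\operatorname{tr}(P^\perp S)/(p-q)$. Define

$$y_i=P^\perp\dot a(\hat\theta_i),\qquad z_i=\hat A\big(\hat A^H(S-\hat\gamma I)\hat A\big)^{-1}\hat A^Ha(\hat\theta_i).$$

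After cancellation of $U$, the estimated average root MSE of [6, Eq. (18)] is

$$J_u=\frac1q\sum_{i=1}^q\frac{\big(\sum_nW_n^2\operatorname{Re}^2\{y_i^Hv_nv_n^Hz_i\}\big)^{1/2}}{\|y_i\|^2}. \tag{3}$$

If fewer than $q$ minima exist, the estimate is assigned an arbitrary value in the search range. In that case, or if (3) is undefined, we set $J_u=\infty$. Ties are broken by any measurable rule.

For a finite set $\mathcal U$ of candidates, the optimized MT-MUSIC is

$$\hat\theta=\hat\theta_{\hat u},\qquad \hat u=\arg\min_{u\in\mathcal U}J_u. \tag{4}$$

We call $u$ *regular* if $\mathrm EW^2<\infty$, which is the moment condition of [6], and *irregular* otherwise. Write $M=\mathrm E[Wvv^H]$ whenever $\mathrm EW<\infty$. For regular $u$, the asymptotic covariance found in [6] is

$$[R_u]_{ij}=\mathrm E\left[W^2\,\frac{\operatorname{Re}\{y_i^Hvv^Hz_i\}}{\|y_i\|^2}\,\frac{\operatorname{Re}\{y_j^Hvv^Hz_j\}}{\|y_j\|^2}\right],$$

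where $y_i,z_i$ are now evaluated at $\theta$ and $M$. The following conditions are assumed throughout.

**(A-1)** Some $u_0\in\mathcal U$ has bounded $W$.

**(A-2)** Every candidate with $\mathrm EW<\infty$ has $M=A\Lambda A^H+\gamma I$ for some $\Lambda\succ0$ and some $\gamma$.

**(A-3)** Among regular candidates, $\bar J_u=q^{-1}\sum_i[R_u]_{ii}^{1/2}$ has a unique minimizer $u_*$.

Condition A-1 is met by $u_0(x)=\|x\|^{-2}$. By [6, Theorem 2], A-2 holds for all positive radial MT-functions when the noise is spherical compound Gaussian and independent of signals with nonsingular covariance. (If $\mathrm Eu=\infty$, apply that theorem to $\min(u,j)$ and let $j\to\infty$.) We write $R_*=R_{u_*}$ and call $R_*/N$ the *oracle MSE*.

## 3. MSE of the optimized MT-MUSIC

### 3.1. Limit distribution

Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb C^p$. We use the following power-law condition, which is verified for two models in Section 4.

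**(B-1)** Each irregular candidate has a *tail index* $\alpha\in(0,2]$ in the following sense. On $\{W\ge1\}$, the law of $(W,v)$ lies between two positive multiples of $t^{-1-\alpha}k(v)\,dt\,d\sigma(v)$. Here $k$ is a probability density that is bounded away from zero, and is bounded outside every neighborhood of the range of $A$.

**Theorem 1.** *Assume A-1–A-3 and B-1. For either implementation and any $q<p$,*

$$\mathrm P(\hat u=u_*)\to1\qquad\text{and}\qquad\sqrt N(\hat\theta-\theta)\xrightarrow{D}\mathcal N(0,R_*).$$

*Moreover,*

$$\mathrm E\|\hat\theta-\theta\|^2=\frac{\operatorname{tr}R_*+o(1)}N+\mathrm E\big[\|\hat\theta-\theta\|^2;\ \hat u\text{ irregular}\big]. \tag{5}$$

[See Appendix A.]

In particular, the oracle MSE is attained when all candidates are regular. The limit distribution gives no information about the last term of (5).

### 3.2. The √2 threshold

Consider the family used in [6],

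$$u(x)=\|x\|^{-\omega},\qquad\omega\in\Omega, \tag{6}$$

where $\Omega\subset[0,\infty)$ is finite. Large values of $W$ come from large snapshots when $\omega<2$, and from snapshots near the origin when $\omega>2$. Centering neutralizes one snapshot of the second kind, because the weighted mean moves toward it.

Accordingly, call an irregular candidate *exposed* if $\chi=0$ or $\omega<2$. Let $\alpha_*$ be the smallest tail index of an exposed candidate, with $\alpha_*=\infty$ if there is none. For the other candidates we assume:

**(B-2)** Every irregular candidate that is not exposed has $\alpha>1$.

This condition is vacuous for $\chi=0$. For $\chi=1$ it holds whenever all candidates satisfy $\mathrm Eu(x)<\infty$, since $W\le1+u(x)$ for $\omega>2$.

**Theorem 2.** *Let $q=1$ and $p\ge4$, let the candidates be given by (6), and assume A-1–A-3, B-1 and B-2. Define*

$$\rho(\alpha)=\frac\alpha2+\Big(1-\frac1\alpha\Big)_+ .$$

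*(i) If $\alpha_*>\sqrt2$, then $N\,\mathrm E(\hat\theta-\theta)^2\to R_*$.*

*(ii) If $\alpha_*\le\sqrt2$, there are $c,C>0$ such that, for all large $N$,*

$$cN^{-\rho(\alpha_*)}\le\mathrm E(\hat\theta-\theta)^2-\frac{R_*}N\le N^{-\rho(\alpha_*)}(\log N)^C, \tag{7}$$

*where $c$ is replaced by $c/\log N$ if $\alpha_*=1$.*

*Since $\rho$ is increasing and $\rho(\sqrt2)=1$, the oracle MSE is attained if and only if $\alpha_*>\sqrt2$.*

[See Appendix B.]

The mechanism is as follows. A dominant snapshot pulls the estimate to a peak of its own spectrum. Its contribution to (3) nearly vanishes there, so a wrong estimate can be reported as very accurate.

For $1<\alpha<2$, this requires two coincidences. First, the remaining snapshots contribute about $N^{1/\alpha}/W$ to (3), where $W$ is the dominant weighted energy. To beat a regular candidate one needs $W$ of order $N^{1/2+1/\alpha}$, which has probability of order $N^{-\alpha/2}$. Second, the source displaces the estimate from the dominant snapshot's peak by about $N/W$. This displacement must fall to $N^{-1/2}$, which happens for a fraction $N^{1/\alpha-1}$ of the directions. The product of the two probabilities is $1/N$ exactly when $\alpha/2=1/\alpha$.

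### 3.3. A corrected selection rule

Let $Q_u=\max_nW_n/\sum_nW_n$. This ratio was proposed in [16] as a convergence diagnostic for importance sampling. Fix any $c_0>0$ and select

$$\tilde u=\arg\min_{u\in\mathcal U}\,(J_u+c_0Q_u). \tag{8}$$

The extra cost is $O(N)$ operations per candidate. In place of B-1 we need only the following condition.

**(C-1)** For each irregular candidate there are $c,t_0>0$ such that $\mathrm E[\operatorname{Re}^2\{y^Hvv^Hz\}\mid W>t]\ge c$ for all $t\ge t_0$ and all orthonormal pairs $y,z$.

Condition C-1 places no restriction on how heavy the tail of $W$ is. It follows from B-1, because $k$ is bounded away from zero.

**Theorem 3.** *Assume A-1–A-3 and C-1. For either implementation and any $q<p$, the rule (8) selects an irregular candidate with probability $O(N^{-j})$ for every $j$. Furthermore, $\mathrm P(\tilde u=u_*)\to1$ and*

$$N\,\mathrm E\big[(\hat\theta_{\tilde u}-\theta)(\hat\theta_{\tilde u}-\theta)^T\big]\to R_*.$$

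[See Appendix C.]

## 4. Examples

Both examples are analytic. We take $q=1$, $p\ge4$, a signal independent of the noise, and the family (6) with $2\in\Omega$. Conditions A-1 and A-2 then hold. We assume that there is no tie in A-3.

### 4.1. t-distributed noise

Let the noise be spherical $t$ with $d$ degrees of freedom, so that its density is comparable to $(1+\|w\|)^{-2p-d}$. Let the signal be symmetric with $0<\mathrm E|s|^{2p+d}<\infty$. The inequalities

$$\frac{1+\|x\|}{1+\|As\|}\le1+\|x-As\|\le(1+\|x\|)(1+\|As\|)$$

show that the density of $x$ is comparable to $(1+\|x\|)^{-2p-d}$. In polar coordinates, $W$ has tail index

$$\alpha=\frac d{2-\omega}\quad(\omega<2),\qquad\alpha=\frac{2p}{\omega-2}\quad(\omega>2),$$

and B-1 holds with $k=1$.

Take $\Omega\subset[0,2p)$, which is the range where $\mathrm Eu(x)<\infty$. By Theorem 2, the centered implementation attains the oracle MSE if and only if

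$$\min\Omega>2-d/\sqrt2 .$$

The uncentered implementation attains it if and only if, in addition, $\max\Omega<2+\sqrt2\,p$.

For $\Omega=\{0,2\}$ the condition is $d>2\sqrt2$. Thus standard MUSIC is a harmless candidate for $2\sqrt2<d\le4$, although it violates the moment condition.

The simulations in [6] use $p=16$, $d=0.25$ and $\Omega=\{2,2.5,\dots,10\}$. All these candidates are regular. For one source, extending that grid by the single point $\omega=1.5$ changes the MSE from order $N^{-1}$ to $N^{-1/4}$, up to logarithmic factors. Including $\omega=0$ changes it to $N^{-1/16}$. The rule (8) attains the oracle MSE on all three grids.

### 4.2. K-distributed noise and a Gaussian source

Let the signal be circular Gaussian. Let the noise be conditionally $\mathcal{CN}(0,tI)$, where $t$ is Gamma distributed with shape $\nu<p-1$. Put $e=a(\theta)/\sqrt p$ and $x_\perp=x-ee^Hx$. For some $c,\lambda>0$, the density of $x$ is proportional to

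$$\int_0^\infty\frac{t^{\nu-p}}{\lambda+t}\exp\Big(-ct-\frac{|e^Hx|^2}{\lambda+t}-\frac{\|x_\perp\|^2}t\Big)dt.$$

On $\|x\|\le1$ this is comparable to $\|x_\perp\|^{-2(p-1-\nu)}$. Candidates with $\omega\le2$ are regular. For $\omega>2$ the tail index is $2(1+\nu)/(\omega-2)$, and B-1 holds with $k(v)\propto\|v_\perp\|^{-2(p-1-\nu)}$.

The uncentered implementation therefore attains the oracle MSE if and only if $\max\Omega<2+\sqrt2(1+\nu)$. For $\nu=1$ and $\max\Omega=10$, its MSE is $N^{-1/4}$ up to logarithmic factors, while standard MUSIC has MSE of order $N^{-1}$. This does not contradict the simulations of [6], which use 4-QAM sources.

## 5. Conclusion

Selecting an MT-function by its estimated error can give the oracle limit distribution and still give a polynomially slower MSE. For a single source and power weights, under the conditions of Theorem 2, the transition occurs at tail index $\sqrt2$. The penalized rule (8) attains the oracle MSE for any number of sources under C-1.

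We have not determined the last term of (5) for several sources, or for the centered implementation when B-2 fails. All results are asymptotic, and the finite-sample choice of $c_0$ is not addressed.

## Appendix

Put $L=\log^2N$ and $\epsilon=N^{-1/2}$, and take $N$ large. Positive constants $c,C$ may change from line to line and do not depend on $N$. The symbol $\lesssim$ hides constants and powers of $\log N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-j})$ for every $j$. All estimates are bounded, so such complements may be ignored in MSE bounds. The two largest weighted energies are $W_{(1)}\ge W_{(2)}$.

### A. Proof of Theorem 1

We first prove five lemmas.

**Lemma 1 (Centering).**

*(a) $S\succeq0$, $\operatorname{tr}S\le\sum_nW_n$, and $\|m\|^2/U\le\sum_nW_n$.*

*(b) Conditionally on the snapshots up to sign, $\|m\|^2/U$ has second moment at most $3W_{(1)}^2$. Also, $\|m\|^2/U\le LW_{(1)}$ w.o.p.*

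*(c) For (6) with $\chi=1$ and $\omega>2$, $\operatorname{tr}S\le4\big(\sum_nW_n-W_{(1)}\big)$.*

**Proof.** Part (a) follows from $S=\sum_nu(x_n)(x_n-\chi m/U)(x_n-\chi m/U)^H$ and the Cauchy–Schwarz inequality.

Under the conditioning in (b), $m$ is a sum of the vectors $u(x_n)x_n$ with independent random signs. Their squared norms sum to at most $UW_{(1)}$. The fourth-moment bound for such sums and Hoeffding's inequality give (b).

For (c), note that $\operatorname{tr}S=\min_\mu\sum_nu(x_n)\|x_n-\mu\|^2$. Take $\mu$ to be the snapshot of smallest norm, which is the one with the largest $W$. □

**Lemma 2 (Regular candidates).** *If $u$ is regular, then $\sqrt N(\hat\theta_u-\theta)\to\mathcal N(0,R_u)$ in distribution, and $N\|\hat\theta_u-\theta\|^2$ is uniformly integrable. Also, $\sqrt NJ_u\to\bar J_u$ and $\sqrt NQ_u\to0$ in probability. For the candidate in A-1, $J_{u_0}+Q_{u_0}\le C\epsilon$ w.o.p.*

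The limits of $\hat\theta_u$ and $J_u$ are those of [6]. We repeat the argument in order to obtain the other assertions.

**Proof.** Since $\mathrm EW^2<\infty$, we have $\mathrm EW_{(1)}^2=o(N)$. This proves the assertion on $Q_u$. By Lemma 1(b), it also shows that $\sqrt N(S/N-M)$ differs by $o(1)$ in mean square from a normalized i.i.d. sum with finite variance. Hence this matrix is asymptotically normal and its squared norm is uniformly integrable.

By A-2, the noise projector is a smooth function of the matrix near $M$. At $M$, the MUSIC objective vanishes only at the true DOAs and has positive second derivative there. This is because ordinary and confluent Vandermonde matrices with $q+1\le p$ columns have full rank.

The implicit function theorem now shows that $\hat\theta_u$ is a smooth function of $S/N$ near $M$. Its derivative in the direction $\Delta$ has entries $\operatorname{Re}\{y_i^H\Delta z_i\}/\|y_i\|^2$, so the delta method gives the limit law. As the search range is bounded, $\|\hat\theta_u-\theta\|\le C\|S/N-M\|$ everywhere. This gives uniform integrability.

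When $S/N$ is near $M$, the quantity $\sqrt NJ_u$ is a continuous function of $S/N$ and $N^{-1}\sum_nW_n^2(v_nv_n^H)^{\otimes2}$. Its convergence follows from the law of large numbers. For bounded $W$, the second argument is bounded, and $S/N$ is near $M$ w.o.p. by Hoeffding's inequality and Lemma 1(b). This proves the last assertion. □

For any candidate, define

$$D^2=\min_{y,z\ \text{orthonormal}}\ \sum_nW_n^2\operatorname{Re}^2\{y^Hv_nv_n^Hz\}.$$

**Lemma 3.** *For every sample, $J_u\ge cD/\operatorname{tr}S$.*

**Proof.** Suppose that (3) is defined. The vectors $y_i$ and $z_i$ are orthogonal, and $\|y_i\|\le\sup_\vartheta\|\dot a(\vartheta)\|$. Moreover, $a(\hat\theta_i)^H(S-\hat\gamma I)z_i=p$ and $\|S-\hat\gamma I\|\le\operatorname{tr}S$. Hence $\|z_i\|\ge\sqrt p/\operatorname{tr}S$. The $i$th summand in (3) is at least $D\|z_i\|/\|y_i\|$. □

For an irregular candidate, choose $T=T_N$ with $\mathrm P(W>T)\le L/N\le\mathrm P(W\ge T)$. Put $\bar W=\min(W,T)$ and $\mu_j=\mathrm E\bar W^j$. Then $T\to\infty$, $\mu_2\to\infty$ and $N\mu_j\ge LT^j$.

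**Lemma 4 (Truncation).** *Assume C-1. W.o.p., at most $2L$ of the $W_n$ exceed $T$, and*

$$\sum_nW_n\le2N\mu_1+W_{(1)}+2LW_{(2)},\qquad D^2\ge cN\mu_2, \tag{9}$$

$$\Big\|\sum_n\bar W_nv_nv_n^H-N\,\mathrm E[\bar Wvv^H]\Big\|\le C\sqrt{LN\mu_2}. \tag{10}$$

**Proof.** Since $N\mu_j\ge LT^j$, Bernstein's inequality gives the bound on the count, the bound $\sum_n\bar W_n\le2N\mu_1$, and (10). Each fails with probability at most $Ce^{-cL}$. The first two imply the first part of (9).

For a fixed orthonormal pair, let $Z=\bar W^2\operatorname{Re}^2\{y^Hvv^Hz\}\in[0,T^2]$. By C-1,

$$\mathrm EZ=\int_0^T2t\,\mathrm E\big[\operatorname{Re}^2\{y^Hvv^Hz\};W>t\big]\,dt\ge c(\mu_2-t_0^2).$$

Chernoff's inequality gives $\sum_nZ_n\ge cN\mu_2$, except with probability $e^{-cL}$. Apply this on a $1/N$-net of the orthonormal pairs, which has polynomial size. Passing to a nearest net point changes $\sum_nZ_n$ by at most $CT^2\le CN\mu_2/L$. This proves the second part of (9). □

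Under B-1, integration of the tail gives $T\asymp(N/L)^{1/\alpha}$ and

$$\begin{aligned}&N\mu_2\asymp LT^2,\quad N\mu_1\le C(N+L^2T)&&(\alpha<2),\\&\mu_2\asymp\log N,\quad\mu_1\le C&&(\alpha=2).\end{aligned} \tag{11}$$

**Lemma 5.** *Assume B-1. Fix an irregular candidate and $K>0$, and let $H=\{\sqrt ND\le K\operatorname{tr}S\}$.*

*(a) If $\alpha<2$, then w.o.p. $H$ implies $W_{(1)}\ge t_N:=c\sqrt{N/L}\,T$. Consequently $\mathrm P(H)\lesssim N^{-\alpha/2}$.*

*(b) If $\alpha<2$ and Lemma 1(c) applies, then $\mathrm P(H)\lesssim N^{-\alpha}$.*

*(c) If $\alpha=2$, then $\mathrm P(H)=o(1/N)$.*

**Proof.** By (9), w.o.p. $H$ implies $\operatorname{tr}S\ge cN\sqrt{\mu_2}$. By (11), $N\mu_1$ is negligible compared with this bound. Hence

$$W_{(1)}+2LW_{(2)}\ge cN\sqrt{\mu_2}. \tag{12}$$

We also have $\mathrm P(W_{(j)}\ge t)\le(CNt^{-\alpha})^j$ for $j=1,2$ and $t\ge1$. Part (a) follows from this, (11) and (12).

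In case (b), Lemma 1(c) allows the term $W_{(1)}$ to be omitted from (12). Thus $W_{(2)}\ge ct_N$, which has probability $\lesssim N^{-\alpha}$.

In case (c), either $W_{(1)}\ge cN\sqrt{\log N}$ or $W_{(2)}\ge N/L$. These events have probabilities $O(1/(N\log N))$ and $O(L^4/N^2)$, respectively. □

**Proof of the theorem.** By Lemma 2, $J_{\hat u}\le J_{u_0}\le C\epsilon$ w.o.p. By Lemma 3, selection of an irregular candidate therefore implies its event $H$ w.o.p., for a suitable $K$. Lemma 5 shows that this has probability tending to zero.

Lemma 2 and A-3 now give $\mathrm P(\hat u=u_*)\to1$, and hence the limit law. Uniform integrability for the finitely many regular candidates gives

$$N\,\mathrm E\big[(\hat\theta-\theta)(\hat\theta-\theta)^T;\ \hat u\text{ regular}\big]\to R_*, \tag{13}$$

which proves (5). □

### B. Proof of Theorem 2

Use the spatial frequency $\phi=\pi\sin\vartheta$, with true value $\phi_0$. Let $h(\phi)$ be the distance from $\phi$ to $\phi_0$ modulo $2\pi$. Since $\theta$ is interior, $|\vartheta-\theta|\le Ch(\phi)$. Define

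$$b(\phi)=p^{-1/2}\big[e^{-i(j-(p-1)/2)\phi}\big]_{j=0}^{p-1},\qquad g=\frac{b'}{\|b'\|},\qquad e=b(\phi_0),$$

$$\psi_\phi(v)=\operatorname{Re}\{g^Hvv^Hb\},\qquad\beta=b^He,\qquad\kappa=g^He.$$

The pair $b,g$ is orthonormal, and $\|b'\|$ is constant. The function $\beta$ is the real Dirichlet kernel centered at $\phi_0$. Its zeros are simple, and $\kappa=\beta'/\|b'\|$.

For a given candidate, let $\hat v$ be a leading unit eigenvector of $S$. The estimate $\hat\phi$ maximizes $|b(\phi)^H\hat v|^2$ on the circle, so

$$\psi_{\hat\phi}(\hat v)=0. \tag{14}$$

With $b=b(\hat\phi)$, the criterion (3) becomes

$$J_u=\frac{(p-1)\big(\sum_nW_n^2\psi_{\hat\phi}(v_n)^2\big)^{1/2}}{\pi\|b'\|\cos\hat\theta_u\;|p\,b^HSb-\operatorname{tr}S|}. \tag{15}$$

For a unit vector $v$ and $0\le\tau\le1/2$, let $v_\tau$ be a leading unit eigenvector of $vv^H+\tau ee^H$. Its eigenvalue $\ell$ lies in $[1,1+\tau]$, and the eigenvector equation gives

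$$v_\tau\propto v+\tau'ee^Hv,\qquad\tau'=\frac{\tau}{\ell-\tau}\in[\tau,2\tau]. \tag{16}$$

The number $\tau'$ depends only on $\tau$ and $|e^Hv|$.

Write $b^Hv=\xi_R+i\xi_I$ and $g^Hv=\eta_R+i\eta_I$. For real $\zeta$,

$$\begin{aligned}\psi_\phi(v)&=\xi_R\eta_R+\xi_I\eta_I,\\\psi_\phi(v+\zeta e)-\psi_\phi(v)&=\zeta(\kappa\xi_R+\beta\eta_R+\zeta\beta\kappa).\end{aligned} \tag{17}$$

The next two lemmas bound, from above and below, the set of directions in which a dominant snapshot escapes detection by (15).

**Lemma 6.** *There is $\delta_0>0$ with the following property. For $0<\delta\le\tau\le\delta_0$, let $\bar h(v)$ be the supremum of $h(\phi)$ over all $\phi$ satisfying*

$$|\psi_\phi(v)|\le\delta,\qquad|\psi_\phi(v_\tau)|\le\delta,\qquad|b(\phi)^Hv|^2\ge|e^Hv|^2-\delta_0, \tag{18}$$

*with $\bar h(v)=0$ if there is no such $\phi$. Then*

$$\int\bar h^2k\,d\sigma\le C\,\frac\delta\tau\log\frac1\delta .$$

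**Proof.** Take $|\phi-\phi_0|\le\pi$. The conditions do not depend on the phase of $v$, so write $v=re+\bar r\,v^\perp$. Here $r\ge0$, $\bar r=\sqrt{1-r^2}$, and $v^\perp$ is a unit vector orthogonal to $e$. By (16) and (17) with $\zeta=\tau'r$, the first two conditions imply

$$|\xi_R\eta_R+\xi_I\eta_I|\le\delta,\qquad|\kappa\xi_R+\beta\eta_R+\zeta\beta\kappa|\le\frac{5\delta}{\tau r}. \tag{19}$$

*Directions near $e$.* Suppose $\bar r\le r_0$. If $r_0$ and $\delta_0$ are small, the third condition in (18) forces $h=h(\phi)$ to be small. Then

$$r,\ \beta,\ \xi_R\ge\tfrac12,\qquad|\kappa|\ge ch,\qquad|\xi_I|\le\bar r\sqrt{1-\beta^2}\le Cr_0h,$$

with constants independent of $r_0$. The first part of (19) gives $|\eta_R|\le2\delta+Cr_0h$. The second then gives $ch\le C\delta/\tau+Cr_0h$. Fix $r_0$ small enough to absorb the last term. Then $\bar h\le C\delta/\tau$, and these directions contribute at most $C\delta/\tau$.

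*The other directions.* On $\bar r>r_0$ the density $k$ is bounded, so we may take $v$ to be uniform. Fix $\phi\ne\phi_0$ and condition on $r$. The projections of $b$ and $g$ onto $e^\perp$ have the real Gram matrix $G=I_2-(\beta,\kappa)^T(\beta,\kappa)$. It satisfies

$$\det G=1-\beta^2-\kappa^2=\operatorname{dist}^2(e,\operatorname{span}\{b,g\})\ge ch^4. \tag{20}$$

Indeed, $e,b,b'$ are linearly independent for $\phi\ne\phi_0$. Near $\phi_0$, the bound follows from Taylor's formula and the linear independence of $b,b',b''$.

We can therefore write

$$(b^Hv,\ g^Hv)^T=r(\beta,\kappa)^T+\bar r\,G^{1/2}(Y_R+iY_I),$$

where $Y_R+iY_I$ is distributed as two coordinates of a uniform unit vector in $\mathbb C^{p-1}$. Since $p\ge4$, the pair $(Y_R,Y_I)$ has a bounded density on the unit ball of $\mathbb R^4$.

The second inequality of (19) involves only $Y_R$, through an affine function. Its gradient has squared norm $\bar r^2(\beta^2+\kappa^2-4\beta^2\kappa^2)$. The expression in parentheses equals $1$ at $\phi_0$, and elsewhere it is at least $(\beta^2+\kappa^2)\det G>0$. By compactness it is bounded away from zero. Hence $Y_R$ is confined to a strip of width $C\delta/(\tau r)$.

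Given $Y_R$, the first inequality of (19) confines $\xi_I\eta_I$ to an interval of length $2\delta$. The corresponding subset of $[-1,1]^2$ has area at most $C\delta\log(1/\delta)$. Since $(\xi_I,\eta_I)^T=\bar rG^{1/2}Y_I$, (20) confines $Y_I$ to a set of area at most $C\delta h^{-2}\log(1/\delta)$.

As $\mathrm E[1/r]<\infty$, we obtain for each fixed $\phi$

$$h(\phi)^2\,\sigma\big\{\bar r>r_0,\ |\psi_\phi(v)|\le\delta,\ |\psi_\phi(v_\tau)|\le\delta\big\}\le C\frac{\delta^2}\tau\log\frac1\delta. \tag{21}$$

The same bound holds, with another constant, if $\delta$ on the left is replaced by a fixed multiple.

Now consider the $O(1/\delta)$ grid points $\phi_0+j\delta$ with $0<|j|\delta\le\pi$. Any $\phi$ satisfying (18) with $h(\phi)\ge\delta$ is within $\delta$ of a grid point $\phi'$ with $h(\phi)\le2h(\phi')$. At $\phi'$, the first two conditions of (18) hold with $C\delta$. Summing (21) over the grid, and adding $\delta^2$ for the remaining $\phi$, proves the lemma. □

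Choose a zero $\phi_1\in(-\pi,\pi)$ of $\beta$, and put $X_0=b(\phi_1)b(\phi_1)^H$. Let $\Phi(X)$ be the MUSIC frequency computed from a Hermitian matrix $X$. As in Lemma 2, $\Phi$ is smooth near $X_0$, and $\Phi(X_0)=\phi_1$.

Fix $r_1>0$ so small that the following hold on the ball $\|X-X_0\|\le2r_1$:

- $\Phi$ is smooth and stays away from $\phi_0$ and $\pm\pi$;
- $p\,b^HXb-\operatorname{tr}X\ge1$ at $b=b(\Phi(X))$.

Let $\mathcal V$ be the set of unit vectors with $\|vv^H-X_0\|<r_1$, and define

$$F(v,\tau)=\psi_{\Phi(vv^H+\tau ee^H)}(v).$$

**Lemma 7.** *There is $c>0$ such that, for all sufficiently small $\tau\ge0$ and all $0<\varsigma\le1$,*

$$\sigma\{v\in\mathcal V:|F(v,\tau)|\le\tau\varsigma\}\ge c\varsigma .$$

**Proof.** By (14), $F(v,0)=0$. Hence $F=\tau F_1$ with $F_1$ smooth.

Take $v=b(\phi)$ with $\phi$ near $\phi_1$. The MUSIC frequency of $vv^H+\tau ee^H$ is $\phi+O(\tau)$. At that frequency, $\xi_R=1+O(\tau)$ and $\eta_R=O(\tau)$. Equations (14), (16) and (17) give

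$$0=F(v,\tau)+\tau\beta(\phi)\kappa(\phi)+O(\tau^2).$$

Thus $F_1(b(\phi),0)=-\beta(\phi)\kappa(\phi)$, which changes sign at the simple zero $\phi_1$.

In a convex coordinate chart inside $\mathcal V$, choose two congruent balls on which $F_1(\cdot,\tau)$ has opposite signs for all small $\tau$. Each segment joining corresponding points of the balls contains a zero. Since $F_1$ is uniformly Lipschitz, $|F_1|\le\varsigma$ on a part of that segment of length at least $c\varsigma$. The segments are parallel, and Fubini's theorem completes the proof. □

**Proof of the upper bounds.** By (5), it suffices to bound $\mathrm E[h(\hat\phi)^2;\hat u=u]$ for each irregular $u$. Recall that selection implies the event $H$ of Lemma 5 w.o.p.

By Lemma 5 and B-2, the contribution is $o(1/N)$ if $\alpha=2$ or if $u$ is not exposed. If $u$ is exposed and $\alpha\le1$, it is $\lesssim N^{-\alpha/2}=N^{-\rho(\alpha)}$. It remains to treat an exposed candidate with $1<\alpha<2$. By A-2, $M=\lambda ee^H+\gamma I$ with $\lambda>0$.

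At the cost of a factor $N$, restrict to the event $W_1=W_{(1)}$. By Lemma 5(a), we may also assume $W_1\ge t_N$. A prime will denote a sample quantity computed without $x_1$. If $\chi=1$, then $\omega<2$, so $\|x_1\|\ge1$ and $u(x_1)\le1$. Since $U'\ge cN$ w.o.p.,

$$\chi\frac{\|m\|^2}U\le\frac{CW_1}N+\frac{2\|m'\|^2}{U'}. \tag{22}$$

Let $B=\max(T,W_2,\dots,W_N)$. It is independent of $x_1$, and $\mathrm EB\le CN^{1/\alpha}$. Combine Lemma 4, (11), (22), Lemma 1(b), and the bound $N\,\mathrm E(W-T)_+\le CLT$. This gives, w.o.p.,

$$S=W_1v_1v_1^H+NM+\Delta,\qquad\|\Delta\|\le C(LB+W_1/N). \tag{23}$$

Put $\tau=N\lambda/W_1$ and $\delta=C_1L(\epsilon+B/W_1)$, where $C_1$ is a large constant. Since $t_N/N\to\infty$, we have $\tau\to0$ uniformly. We claim that if $u$ is selected and $\delta\le\tau$, then w.o.p. the pair $(v_1,\hat\phi)$ satisfies (18).

Selection gives $J_u\le C\epsilon$, and (9) gives $\operatorname{tr}S\le CLW_1$. Hence (15) yields $|\psi_{\hat\phi}(v_1)|\le CL\epsilon$, which is the first condition. The Davis–Kahan theorem [17], applied to (23), gives

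$$\big\|\hat v\hat v^H-(v_1)_\tau(v_1)_\tau^H\big\|\le C\|\Delta\|/W_1 .$$

Together with (14), this proves the second condition. The third holds because $|b(\hat\phi)^H\hat v|\ge|e^H\hat v|$ and $\|\hat v\hat v^H-v_1v_1^H\|\le C\tau$.

Now condition on $W_1$ and $x_2,\dots,x_N$. By B-1, the conditional density of $v_1$ is at most $Ck$. Lemma 6 therefore bounds the conditional contribution by $C(\delta/\tau)\log N$. This bound is trivial when $\delta>\tau$. Integrating,

$$\begin{aligned}\mathrm E[h(\hat\phi)^2;\hat u=u]&\lesssim N\int_{t_N}^\infty\frac tN\Big(\epsilon+\frac{\mathrm EB}t\Big)t^{-1-\alpha}\,dt\\&\lesssim\epsilon\,t_N^{1-\alpha}+N^{1/\alpha}t_N^{-\alpha}\ \lesssim\ N^{-\rho(\alpha)}.\end{aligned}$$

Since $\rho$ is increasing and $\rho(\sqrt2)=1$, this proves (i) and the upper bound in (7).

**Proof of the lower bound.** Let $u$ be exposed, with $\alpha=\alpha_*\le\sqrt2$. Put $B_N=N^{1/\alpha}$ if $\alpha\ne1$, and $B_N=N\log N$ if $\alpha=1$. Let $M_0=\lambda ee^H+\gamma I$ equal $M$ if $\alpha>1$, and set $\lambda=\gamma=0$ otherwise.

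Truncation at a large multiple of $N^{1/\alpha}$, the inequalities of Markov and Chebyshev, and Lemma 1(b) show that

$$\Big(\sum_{n\ge2}W_n^2\Big)^{1/2}+\Big\|\sum_{n\ge2}W_nv_nv_n^H-NM_0\Big\|+\frac{\|m'\|^2}{U'}\le CB_N \tag{24}$$

with probability at least $3/4$. Also, with probability tending to one, every candidate satisfies

$$U'\ge cN,\qquad\sqrt ND'\ge c\sum_{n\ge2}W_n. \tag{25}$$

For irregular candidates, the second bound follows from Lemma 5 with $\chi=0$. For regular candidates it follows from the law of large numbers, since the limit of $D^2/N$ is positive when $x$ has a density. Thus (24) and (25) hold together with probability at least $1/2$, independently of $x_1$.

Let $\Gamma$ be a large constant, to be fixed below. Put $t=\Gamma\sqrt NB_N$, $\tau=N\lambda/W_1$ and $\varsigma=\min(1,B_N/N)$. Let $\mathcal E_1$ be the event that (24) and (25) hold and

$$t\le W_1\le2t,\qquad v_1\in\mathcal V,\qquad|F(v_1,\tau)|\le\tau\varsigma .$$

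On this event $\tau\to0$. By B-1 and Lemma 7, $\mathrm P(\mathcal E_1)\ge ct^{-\alpha}\varsigma$. In the next two steps, constants do not depend on $\Gamma$.

*On $\mathcal E_1$, the candidate $u$ reports a small error.* By (22) and (24),

$$\frac{S-N\gamma I}{W_1}=v_1v_1^H+\tau ee^H+O(\epsilon/\Gamma).$$

Multiples of $I$ affect neither $\Phi$ nor the denominator of (15). Since $\tau\varsigma\le\lambda\epsilon/\Gamma$, smoothness of $\Phi$ gives $|\psi_{\hat\phi}(v_1)|\le C\epsilon/\Gamma$. With (24), the numerator of (15) is at most $CW_1\epsilon/\Gamma$. By the choice of $r_1$, the denominator is at least $cW_1$. Hence $J_u\le C\epsilon/\Gamma$.

*On $\mathcal E_1$, the selected candidate makes a gross error.* The selected candidate need not be $u$, but it also has $J_{\hat u}\le C\epsilon/\Gamma$. In this step, $S$ and $W_n$ refer to $\hat u$. Lemma 3 and (25) give

$$W_1+\sum_{n\ge2}W_n\ge\operatorname{tr}S\ge c\Gamma\sqrt ND'\ge c\Gamma\sum_{n\ge2}W_n .$$

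For large $\Gamma$, this implies $\sum_{n\ge2}W_n\le CW_1/\Gamma$. If $\chi=1$, then $\|x_1\|\ge1$, so (22) applies to $\hat u$ as well. With Lemma 1(a), we obtain

$$\|S/W_1-v_1v_1^H\|\le C/\Gamma+C/N.$$

Fix $\Gamma$ so that the right side is below $r_1$ for large $N$. Then $S/W_1$ is within $2r_1$ of $X_0$, and $|\hat\theta-\theta|\ge c_1$ for a constant $c_1>0$.

Define $\mathcal E_n$ in the same way, with $x_n$ in place of $x_1$. These events are disjoint, because on $\mathcal E_n$ the $n$th weighted energy of $u$ is strictly the largest. Therefore

$$\mathrm P(|\hat\theta-\theta|\ge c_1)\ge cNt^{-\alpha}\varsigma .$$

The right side is of order $N^{-\rho(\alpha)}$, or $N^{-1/2}/\log N$ when $\alpha=1$. By uniform integrability, a regular candidate makes an error of size $c_1$ with probability $o(1/N)$. Since $\rho(\alpha)\le1$, the lower bound in (7) now follows from (5). □

### C. Proof of Theorem 3

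By Lemma 2, w.o.p. the selected candidate satisfies $J_{\tilde u}\le C\epsilon$ and $Q_{\tilde u}\le C\epsilon$. Suppose that an irregular candidate satisfies these two bounds and (9). Then

$$\sum_nW_n\le2N\mu_1+CL\epsilon\sum_nW_n,$$

so $\sum_nW_n\le4N\mu_1$ for large $N$. Lemmas 1(a), 3 and 4 now give

$$\sqrt NJ_u\ge c\sqrt{\mu_2}/\mu_1 .$$

For every fixed $t$, the Cauchy–Schwarz inequality yields $\mu_1\le t+\sqrt{\mathrm P(W>t)\,\mu_2}$. Since $\mu_2\to\infty$, it follows that $\mu_1/\sqrt{\mu_2}\to0$. This contradicts $J_u\le C\epsilon$ for large $N$. Hence $\tilde u$ is regular w.o.p.

For regular candidates, Lemma 2 gives $\sqrt N(J_u+c_0Q_u)\to\bar J_u$ in probability. By A-3, $\mathrm P(\tilde u=u_*)\to1$. Uniform integrability then gives (13) with $\tilde u$ in place of $\hat u$, and irregular candidates contribute $o(1/N)$ to the MSE. □
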